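# Minimax Error Probabilities in Robust Multiple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the testing of $M$ hypotheses from $n$ independent and identically distributed observations on a finite alphabet, when each distribution is only known to be close to a nominal one in variational distance. Afşer bounded the Bayesian error probability of a nearest neighbor rule for this problem. Pairwise Huber tests attain the optimal exponent, but we show that they can miss the minimax error probability by a factor $M-1$. We construct a type-based test that is minimax up to an exponentially small relative error. With the same accuracy, we describe the region of achievable worst-case error probabilities wherever they decay exponentially. For arbitrary disjoint compact convex sets of positive distributions, where even binary least favorable pairs may fail to exist, the method gives the minimax Bayesian error probability up to a factor $1+o(1)$.

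## 1. Introduction

Many engineering tasks, among them fault diagnosis, target tracking and frame synchronization, come down to deciding which of $M$ distributions produced the data (see the references in [1]). In the Bayesian form of this multiple hypothesis testing (MHT) problem, the $M$ error probabilities are averaged with positive priors. In the Neyman–Pearson form, one asks which vectors of error probabilities are achievable. We treat both forms for distributions that are only approximately known.

For known distributions, Leang and Johnson [2] showed that the best Bayesian exponent is the smallest pairwise Chernoff information. Tuncel [3] described the achievable exponents, and Moulin [4] refined both results beyond the exponent.

Suppose now that the $i$th distribution is within variational distance $\epsilon_i$ of a nominal distribution $Q_i$. Devroye, Györfi and Lugosi [5] gave a test with exponentially small error. Afşer [1] applied the nearest neighbor (NN) rule to $\bar P_i=(Q_i+\epsilon_i)/(1+|\mathcal X|\epsilon_i)$ and proved, with $\epsilon=\max_i\epsilon_i$, that
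$$P(e)\le M(n+1)^{|\mathcal X|-1}\,2^{-n\left(\min_{i\ne j}C(\bar P_i,\bar P_j)-\log(1+|\mathcal X|\epsilon)\right)}.\tag{1}$$
More follows from the binary theory. Huber [6] solved the case $M=2$ by means of a least favorable pair of distributions; see [7, 8] for extensions and [9] for a recent treatment. Combining binary tests is a standard device, studied for convex hypotheses in [10]. With Huber's tests it gives the optimal exponent and comes within a factor $M-1$ of the minimax error probability. Optimal exponents for composite hypotheses are also treated in [11, 12]. For $M\ge3$, however, least favorable distributions need not exist, and Huber's minimax test has no direct counterpart [13, Sec. VI].

In this paper we close the remaining gap. Theorem 1 gives a test and a converse that agree up to an exponentially small relative error, in both forms of the problem. Theorem 2 extends the Bayesian result to general convex sets and evaluates the leading constant. The main difficulty is that two balls can have a continuum of least favorable pairs, and pairs belonging to different balls can link up into chains. We bound these chains using a theorem on unit equations [14]. We then show that the threshold of a binary comparison can be chosen from the observed type without any loss from the fluctuations of that type.

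Section 2 collects the tools and states the problem. Section 3 recalls the pairwise analysis and develops ours. Section 4 contains the test, the theorems and an example, and Section 5 concludes. The propositions are proved in the Appendix.

## 2. Preliminaries

### 2.1 Notation

The alphabet $\mathcal X$ is finite, and $\log$ has base 2. Products and powers of functions on $\mathcal X$ are pointwise. For such a function $F$ and $\vec x\in\mathcal X^n$, put $F(\vec x)=\prod_tF(x_t)$. We write $\Pr_P$ for probability when $\vec X$ is i.i.d. with law $P$, and $P_{\vec x}$ for the type of $\vec x$.

### 2.2 Statistical distances

Let $V(P,P')=\frac12\sum_x|P(x)-P'(x)|$, and let $D$ be the KL divergence, which is jointly convex and lower semicontinuous. The Chernoff information is
$$C(P,P')=-\log\inf_{0<s<1}Z_s(P,P'),\qquad Z_s(P,P')=\sum_xP(x)^{1-s}P'(x)^s .$$
If $Z_s=Z_s(P,P')>0$, every distribution $T$ satisfies
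$$(1-s)D(T\|P)+sD(T\|P')=D\big(T\,\big\|\,P^{1-s}P'^s/Z_s\big)-\log Z_s.\tag{2}$$
In particular,
$$\max\{D(T\|P),D(T\|P')\}\ge C(P,P').\tag{3}$$

### 2.3 Method of types and other tools

**Lemma 1** ([15, Ch. 11]). Under $P$, the class of a type $T$ has probability between $(n+1)^{-|\mathcal X|}2^{-nD(T\|P)}$ and $2^{-nD(T\|P)}$. There are at most $(n+1)^{|\mathcal X|-1}$ types. If $P$ and $P'$ have the same support, then $\sum_{\vec x}\min\{P(\vec x),P'(\vec x)\}=2^{-n(C(P,P')+o(1))}$.

**Lemma 2** (local limit theorem [16, 17]). Let $S_n$ be a sum of $n$ i.i.d. finitely valued variables with mean $0$ and variance $\sigma^2>0$. If they are lattice with maximal span $d$, let $\nu_n$ put mass $d$ at each point of the coset of $d\mathbb Z$ that carries $S_n$. Otherwise let $\nu_n$ be Lebesgue measure. If $f$ is bounded, piecewise continuous and exponentially decaying, then uniformly in $y\in\mathbb R$,
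$$\sigma\sqrt{2\pi n}\;\mathbb Ef(S_n-y)=e^{-y^2/(2n\sigma^2)}\int f(t-y)\,\nu_n(dt)+o(1).$$

**Lemma 3** (Evertse, Schlickewei and Schmidt [14, Thm. 1.1]). Let $a_1,\dots,a_k$ be nonzero complex numbers. In a subgroup of $(\mathbb C^*)^k$ of rank $r$, the equation $a_1z_1+\dots+a_kz_k=1$ has at most $\exp((6k)^{3k}(r+1))$ solutions for which no nonempty subsum of the left side vanishes.

### 2.4 Problem statement

Hypothesis $\mathcal H_i$ states that $\vec X$ is i.i.d. with some law in $B_i$, where $B_1,\dots,B_M$ are disjoint compact convex sets of distributions. Disjointness is necessary for consistent testing. Tests may be randomized. For fixed priors $p_i>0$, put
$$P(e|\mathcal H_i)=\sup_{P\in B_i}\Pr\nolimits_P(\mathcal H_i\text{ is rejected}),\qquad P(e)=\sum_ip_iP(e|\mathcal H_i).$$
The minimax error probability $R_n$ is the infimum of $P(e)$ over all tests. We consider two cases.

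*Case A.* For all $i\ne j$ there are $P_{ij}\in B_i$ and a positive function $L_{ij}=1/L_{ji}$ such that $P_{ji}=P_{ij}L_{ij}$ and
$$P(L_{ij}>t)\le P_{ij}(L_{ij}>t)\quad\text{for all }P\in B_i,\ t\in\mathbb R.\tag{4}$$

*Case B.* All members of all $B_i$ are strictly positive, and nothing else is assumed.

The problem of [1] falls under Case A. This is Huber's result [6, 8, 9], and we recall the construction.

**Lemma 4.** Disjoint balls $B_i=\{P:V(P,Q_i)\le\epsilon_i\}$ with $\epsilon_i>0$ satisfy the conditions of Case A.

*Proof.* Disjointness gives $V(Q_i,Q_j)>\epsilon_i+\epsilon_j$. By monotonicity there is a unique $c_{ij}>1$ for which
$$\mu_{ij}=\frac{(Q_j-c_{ij}Q_i)^+}{\epsilon_j+c_{ij}\epsilon_i}$$
sums to one. The supports $A_{ij}$ of $\mu_{ij}$ and $A_{ji}$ of $\mu_{ji}$ are disjoint. Let $L_{ij}$ be $Q_j/Q_i$ clipped to $[1/c_{ji},c_{ij}]$, with $0/0=1$, and let $P_{ij}=Q_i+\epsilon_i(\mu_{ij}-\mu_{ji})$.

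On $A_{ij}$ we have $P_{ji}=Q_j-\epsilon_j\mu_{ij}=c_{ij}P_{ij}\ge0$, and symmetrically on $A_{ji}$. Hence $P_{ij}\in B_i$ and $P_{ji}=P_{ij}L_{ij}$. A set $\{L_{ij}>t\}$ other than $\emptyset$ and $\mathcal X$ contains $A_{ij}$ and misses $A_{ji}$. Its probability under $P_{ij}$ therefore exceeds that under $Q_i$ by $\epsilon_i$, which proves (4). ∎

Define
$$d_i(T)=\min_{P\in B_i}D(T\|P),\qquad C^*=\min_{i\ne j}\ \min_{P\in B_i,\,P'\in B_j}C(P,P').$$
The minimum $C^*$ is attained, at a pair $(P_{ij},P_{ji})$ in Case A (see (15)) and by continuity in Case B. Thus $0<C^*<\infty$. We call $E\in(0,\infty)^M$ *admissible* if no $T$ has $d_i(T)<E_i$ for two indices $i$. By (3), $(C^*,\dots,C^*)$ is admissible.

## 3. Error probability of robust MHT

### 3.1 Classical analysis

In Case A, accept $\mathcal H_i$ if $L_{ij}(\vec x)<1$ for all $j\ne i$. By (4) and the Chernoff bound, $P(e)\le(M-1)2^{-nC^*}$. By Lemma 1, no test has a larger exponent.

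For variational balls this already improves on (1). Indeed, each $P\in B_i$ satisfies $P\le(1+|\mathcal X|\epsilon)\bar P_i$, strictly at some letter. So $Z_s(P,P')<(1+|\mathcal X|\epsilon)Z_s(\bar P_i,\bar P_j)$ on $B_i\times B_j$, and $C^*$ strictly exceeds the exponent in (1).

The thresholds can also be tuned. Any test with errors $\lambda_i=P(e|\mathcal H_i)$ induces a test of $P_{ij}$ against $P_{ji}$ with errors at most $\lambda_i$ and $\lambda_j$. By the Neyman–Pearson lemma and (4), a randomized threshold test on $L_{ij}(\vec x)$ meets these bounds on all of $B_i$ and $B_j$. Accepting a hypothesis that wins all its comparisons then gives errors at most $(M-1)\lambda_i$. Section 4.1 shows that this approach cannot avoid the factor $M-1$.

### 3.2 Proposed analysis

Fix an admissible $E$, which in Case B is always $(C^*,\dots,C^*)$. We form a graph $\mathcal G$ whose vertices are all the distributions in $B_1\cup\dots\cup B_M$. For $i\ne j$, we join $v\in B_i$ to $u\in B_j$, and write $u\sim v$, when

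- $u=vL_{ij}$, in Case A;
- $C(v,u)=C^*$, in Case B.

Let $F_{ij}$ be the set of vertices in $B_i$ that have a neighbor in $B_j$.

**Proposition 1.**

(a) Each $F_{ij}$ is compact. In Case B as well, there are positive functions $L_{ij}=1/L_{ji}$ such that $vL_{ij}$ is the only neighbor in $B_j$ of $v\in F_{ij}$.

(b) Let $P\in B_i$ and $P'\in B_j$, $i\neq j$. If $D(T\|P)\le E_i$ and $D(T\|P')\le E_j$, then $P\sim P'$ and $T\propto P^{1-s}P'^s$ for some $s\in(0,1)$.

(c) In Case A, $L_{ij}(X)$ has the same law under all $v\in F_{ij}$.

The graph may have a continuum of edges, but its connected components are finite.

**Proposition 2.** Every component of $\mathcal G$ has at most $N$ vertices, where $N$ depends only on $M$ and $|\mathcal X|$.

A *weight* is a finitely supported function $w\ge0$ on the vertices, and $w(B_i)$ is its sum over $B_i$. Put
$$r_{vu}(a,b)=\sum_{\vec x}\min\{a\,v(\vec x),\,b\,u(\vec x)\},\qquad G_n(w)=\sum_{\text{edges }\{v,u\}}r_{vu}(w(v),w(u)).$$
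So $G_n$ is a sum of binary Bayes errors. It is concave and homogeneous of degree one. Let $\mathcal A_n$ be the set of $\lambda\in[0,\infty)^M$ such that every weight satisfies
$$G_n(w)\le\sum_i\lambda_i\,w(B_i),\tag{5}$$
and let
$$W_n=\sup\{G_n(w):\ w(B_i)=p_i\text{ for all }i\}.$$
We write $W_n(\mathcal S)$ when $w$ is restricted to a set $\mathcal S$ of vertices. We have
$$2^{-n(C^*+o(1))}\le W_n\le(M-1)2^{-nC^*}.\tag{6}$$
The lower bound is Lemma 1 applied to an edge that attains $C^*$. The upper bound holds because $r_{vu}(a,b)\le(a+b)2^{-nC^*}$ and all degrees are at most $M-1$.

We will show that $\mathcal A_n$ and $W_n$ approximate the achievable region and $R_n$. The first step is that a type leaves at most two hypotheses in doubt, and then it nearly determines an edge.

**Proposition 3.** For every $\delta>0$ there is $\eta>0$ such that the sets $K_i=\{T:d_i(T)\le E_i+\eta\}$ have the following properties.

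(a) No distribution lies in three of them.

(b) Each $T\in K_i\cap K_j$ can be assigned an edge $e(T)$ between $B_i$ and $B_j$ so that, for $k\in\{i,j\}$, every $P\in B_k$ with $D(T\|P)\le E_k+\eta$ is within variational distance $\delta$ of the end of $e(T)$ in $B_k$.

Under one true distribution, $e(T)$ still fluctuates. The next result selects thresholds so that a single vertex bounds the effect of all these fluctuations.

**Proposition 4.** For every $\beta>0$ there are a finite union $\mathcal S$ of components and a number $\delta>0$ with the following property. Given any $w:\mathcal S\to(0,\infty)$, one can assign

- to each edge $e$ of $\mathcal G$, an edge $\bar e$ of $\mathcal S$ between the same two sets, and
- to each $P\in B_i$, a vertex $P^*\in\mathcal S\cap B_i$ with $V(P,P^*)\le\beta$,

so that the following holds. If $e$ joins $B_i$ to $B_j$ and its end in $B_i$ is within $\delta$ of $P$, then $P^*\in F_{ij}$, and the ends $v\in B_i$, $u\in B_j$ of $\bar e$ satisfy
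$$\frac{w(u)}{w(v)}\le\frac{w(P^*L_{ij})}{w(P^*)}.\tag{7}$$

It remains to choose $w$. Let $U_1,\dots,U_M$ be i.i.d. uniform on $[1,1+\kappa]$ and independent of the data. For an edge of $\mathcal S$ with ends $v\in B_i$ and $u\in B_j$, say that $u$ *beats* $v$ if
$$U_j\,w(u)\,L_{ij}(\vec X)>U_i\,w(v).$$
Almost surely, exactly one end beats the other.

**Proposition 5.** Let $\mathcal S$ be a finite union of components that meets every $B_i$.

(a) Suppose that $\lambda\ge0$ satisfies (5) for all weights on $\mathcal S$, and let $\zeta>0$. Then there are $w:\mathcal S\to(0,\infty)$ and $\kappa\in(0,1]$ such that
$$\sum_{u\sim v}\Pr\nolimits_v(u\text{ beats }v)\le\lambda_i+\zeta\quad\text{for all }i\text{ and }v\in\mathcal S\cap B_i.\tag{8}$$

(b) There is such a $\lambda$ with $\sum_ip_i\lambda_i=W_n(\mathcal S)$.

## 4. Application: an asymptotically minimax robust test

Fix $\beta>0$; in Case A any value will do. Take $\mathcal S$ and $\delta$ from Proposition 4, and then $\eta$ from Proposition 3. None of these depends on $n$. Put
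$$\xi_i=(n+1)^{|\mathcal X|-1}2^{-n(E_i+\eta)}.$$
Given $\lambda$ as in Proposition 5(a), take $w$ and $\kappa$ from that proposition with $\zeta=\min_i\xi_i$. With $T=P_{\vec x}$, the proposed test is the following.

1. If $T$ lies in at most one set $K_i$, choose a hypothesis that minimizes $d_i(T)-E_i$.
2. If $T\in K_i\cap K_j$, let $v\in B_i$ and $u\in B_j$ be the ends of $\overline{e(T)}$. Choose $\mathcal H_j$ if $u$ beats $v$, and $\mathcal H_i$ otherwise.

This is an NN rule for the sets $B_i$, in which close calls are settled by one binary comparison.

**Theorem 1.** Consider Case A, for instance disjoint variational balls with positive radii, and let $E$ be admissible. The following hold for every $n$.

(a) For any test, the vector with entries $P(e|\mathcal H_i)+(M-1)\xi_i$ belongs to $\mathcal A_n$.

(b) For any $\lambda\in\mathcal A_n$, the proposed test has $P(e|\mathcal H_i)\le\lambda_i+2\xi_i$ for all $i$.

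(c) Let $E=(C^*,\dots,C^*)$, let $\xi$ be the common value of the $\xi_i$, and take $\lambda$ from Proposition 5(b). Then the proposed test satisfies
$$W_n-(M-1)\xi\ \le\ R_n\ \le\ P(e)\ \le\ W_n+2\xi .\tag{9}$$
Hence both $P(e)$ and $R_n$ equal $(1+O(2^{-cn}))\,W_n$ for every $c\in(0,\eta)$.

*Proof.* (a) Let $\phi_i(\vec x)$ be the probability that the test rejects $\mathcal H_i$, so that $\phi_i+\phi_j\ge1$ for $i\neq j$. Take an edge with ends $v\in B_i$ and $u\in B_j$. By Lemma 1, $\Pr_v(P_{\vec X}\notin K_i)\le\xi_i$, and likewise for $u$. Therefore
$$r_{vu}(a,b)\le a\xi_i+b\xi_j+\sum_{\vec x:\,P_{\vec x}\in K_i\cap K_j}\big(a\,v(\vec x)\phi_i(\vec x)+b\,u(\vec x)\phi_j(\vec x)\big).$$
Put $a=w(v)$ and $b=w(u)$, and sum over the edges. The edges at $v$ lead to different sets $B_j$, and the corresponding sets $K_i\cap K_j$ are disjoint by Proposition 3(a). So the coefficient of $w(v)$ is at most $(M-1)\xi_i+P(e|\mathcal H_i)$, which proves (5).

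(b) Let $P\in B_i$ be the true distribution. Outside an event of probability at most $\xi_i$, we have $D(T\|P)\le E_i+\eta$, and so $T\in K_i$. An error then requires that $T\in K_i\cap K_j$ for some $j\neq i$ and that the comparison in step 2 is lost. By Proposition 3(b), the end of $e(T)$ in $B_i$ is within $\delta$ of $P$. By (7), $P^*L_{ij}$ then beats $P^*$. Thus
$$\Pr\nolimits_P(\text{error})\le\xi_i+\sum_{u\sim P^*}\Pr\nolimits_P(u\text{ beats }P^*).\tag{10}$$
Each event in the sum is increasing in the independent variables $L_{ij}(X_t)$. By (4) and Proposition 1(c), its probability does not decrease when $\Pr_P$ is replaced by $\Pr_{P^*}$. Now apply (8).

(c) The lower bound is (a) for weights with $w(B_i)=p_i$. The proof of (b) used (5) only on $\mathcal S$, so $P(e)\le W_n(\mathcal S)+2\xi\le W_n+2\xi$. The last claim follows from (6). ∎

The proofs of (a) and of (10) did not use (4), so they remain valid in Case B. There we replace (4) by an approximate version.

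Call an edge with ends $v\in B_i$, $u\in B_j$ *critical* if $C(v,u)=C^*$. For such an edge, let $s=s_{vu}\in(0,1)$ minimize $Z_s(v,u)$. Under the tilted law $\tilde v=2^{C^*}vL_{ij}^s$, the variable $\ln L_{ij}(X)$ has mean zero and a variance $\sigma_{vu}^2>0$. Put $S_n=\ln L_{ij}(\vec X)$.

**Proposition 6.** In Case B, for every $\gamma\in(0,\frac12)$ there is $\beta>0$ such that, for each fixed edge with ends $v\in B_i$ and $u\in B_j$,
$$\Pr\nolimits_v(S_n>\tau)=\Theta\big(n^{-1/2}2^{-nC^*}e^{-s\tau}\big),\qquad \Pr\nolimits_P(S_n>\tau)\le\frac{1+o(1)}{\sqrt{1-2\gamma}}\Pr\nolimits_v(S_n>\tau),$$
uniformly over $|\tau|\le n^{1/4}$ and $P\in B_i$ with $V(P,v)\le\beta$.

**Theorem 2.**

(a) In Case B, $R_n=(1+o(1))\,W_n$.

(b) In either case, suppose that $\ln L_{ij}(X)$ is nonlattice under $v$ for every critical edge. Then
$$\lim_{n\to\infty}\sqrt{2\pi n}\;2^{nC^*}R_n=\sup_{w:\,w(B_i)=p_i}\ \sum_{\text{critical }\{v,u\}}\frac{w(v)^{1-s_{vu}}\,w(u)^{s_{vu}}}{s_{vu}(1-s_{vu})\,\sigma_{vu}}.\tag{11}$$

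*Proof.* (a) The lower bound in (9) still holds. For the upper bound, fix $\gamma$ and use the proposed test with $\beta$ from Proposition 6 and $\lambda$ from Proposition 5(b). By (6), the right side of (8) is $O(2^{-nC^*})$.

On an edge of $\mathcal S$, $u$ beats $v$ when $S_n$ exceeds a random threshold $\tau$, which is within $\ln2$ of $\tau_0=\ln(w(v)/w(u))$. If $\tau_0\le1-n^{1/4}$, the left side of (8) is at least $\Pr_v(S_n>2-n^{1/4})$. For large $n$ this contradicts the first estimate of Proposition 6. The same argument applies with $v$ and $u$ exchanged. So for large $n$ we have $|\tau|\le n^{1/4}$ on all of the finitely many edges of $\mathcal S$.

The second estimate, together with (10) and (8), now gives
$$R_n\le P(e)\le\frac{1+o(1)}{\sqrt{1-2\gamma}}\,\big(W_n(\mathcal S)+\xi\big)+\xi .\tag{12}$$
Since $\xi=o(W_n)$ and $\gamma$ is arbitrary, (a) follows.

(b) On a critical edge, tilting and Lemma 2 give
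$$\sqrt{2\pi n}\,2^{nC^*}r_{vu}(a,b)=\sqrt{2\pi n}\;\mathbb E_{\tilde v}\min\{ae^{-sS_n},be^{(1-s)S_n}\}\longrightarrow\frac{a^{1-s}b^s}{s(1-s)\sigma_{vu}}.$$
The convergence is uniform on $[0,1]^2$, because the functions are monotone in each variable and the limit is continuous. On other edges the limit is zero. Applying the lower bound in (9) to each fixed weight shows that the lower limit in (11) is at least the supremum. For the upper limit, use the finiteness of $\mathcal S$, together with $R_n\le W_n(\mathcal S)+2\xi$ in Case A and (12) in Case B. ∎

Three consequences deserve comment.

*i)* In Case A, $W_n$ is the value of a concave program whose number of variables is bounded in terms of $M$ and $|\mathcal X|$. By Proposition 1(c), $r_{vu}$ depends only on the pair $(i,j)$, and it is superadditive. So $G_n$ does not decrease when all the weight on a component is moved to an isomorphic component with the same labels $i$. By Proposition 2 there are boundedly many such classes, and one component from each suffices to define $W_n$ and $\mathcal A_n$.

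*ii)* Parts (a) and (b) of Theorem 1 cover every sequence of tests with $P(e|\mathcal H_i)=2^{-n(E_i+o(1))}$ and $0<E_i<\infty$, because such an $E$ is admissible. If it were not, Lemma 1 would give type classes whose probability is exponentially larger than $P(e|\mathcal H_i)$ under some $P\in B_i$, and than $P(e|\mathcal H_j)$ under some $P'\in B_j$. This is impossible, since on each class one of $\mathcal H_i,\mathcal H_j$ is rejected with conditional probability at least $\frac12$. The corrections $\xi_i$ are therefore exponentially smaller than the error probabilities themselves.

*iii)* If only one pair $(i,j)$ attains $C^*$, part (c) of Theorem 1 reduces to Huber's binary error probability, which the classical analysis also yields. The gain appears when several pairs compete, as in symmetric designs or for suitable unequal $E_i$. A hypothesis may then have to divide its prior among several distributions in order to be confused with several rivals.

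### 4.1 An example

Consider $M\ge3$ binary sensors, so that a letter is $x=(x^1,\dots,x^M)\in\{0,1\}^M$. Under $Q_i$ the coordinates are independent, $x^i=1$ with probability $q\in(\frac12,1)$, and the other coordinates are fair. Take equal priors and variational balls of a common radius $0<\epsilon<(2q-1)2^{1-M}$. Let $Y_k$ be the number of ones reported by sensor $k$.

The NN rule of [1] picks the largest $Y_k$. Every Huber statistic $L_{ij}(\vec x)$ is a function of $Y_j-Y_i$, as shown in Section 6.7.

**Proposition 7.** In this example, every test that uses the data only through $(Y_1,\dots,Y_M)$ has $P(e)\ge(M-1-o(1))R_n$.

So the proposed test is asymptotically better, by a factor of at least $M-1$, than the rule of [1] and than every combination of the pairwise Huber statistics. By Section 3.1, no larger gain over tuned pairwise tests is possible.

## 5. Concluding remarks

We have replaced the bound (1) by upper and lower bounds whose ratio tends to one exponentially fast. They hold for all nominal distributions and all positive radii for which consistent testing is possible. Theorem 2 also covers Hellinger, Wasserstein, $\chi^2$ and KL balls of positive distributions, without enlarging them to variational balls.

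The approximations are for fixed sets and large $n$. The constant $\eta$ comes from a compactness argument and our bound on $N$ is very large, so we make no claim about moderate sample sizes or the cost of designing the test. Effective constants and infinite alphabets are natural next questions.

## 6. Appendix

### 6.1 Proof of Proposition 1

Fix $i<j$. Consider the points $(y,y')\in\mathbb R^2$ with $y\ge d_i(T)$ and $y'\ge d_j(T)$ for some $T$. They form a convex set that misses the quadrant $\{y<E_i,\ y'<E_j\}$. Separation gives $s\in[0,1]$ such that, on this set,
$$(1-s)y+sy'\ge\bar E:=(1-s)E_i+sE_j.\tag{13}$$
The set contains a point with $y=0$: take $T=P_{ij}$ in Case A, and any $T\in B_i$ in Case B. Similarly it contains a point with $y'=0$. Hence $0<s<1$.

By (2) and (13), $Z_s\le2^{-\bar E}$ on $B_i\times B_j$. If $T,P,P'$ are as in (b), the left side of (2) is at most $\bar E$. It follows that $T\propto P^{1-s}P'^s$ and that $(P,P')$ maximizes $Z_s$.

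In Case B, let $(P_{ij},P_{ji})$ be any maximizer of $Z_s$, and put $L_{ij}=1/L_{ji}=P_{ji}/P_{ij}$. In both cases write $L=L_{ij}$ and $\rho=Z_s(P_{ij},P_{ji})$. For all $P\in B_i$ and $P'\in B_j$,
$$\sum_xPL^s\le\rho,\qquad\sum_xP'L^{s-1}\le\rho .\tag{14}$$
In Case A this follows from (4), and it holds for every $s\in(0,1)$. In Case B it is the first-order condition for the maximum. The weighted arithmetic–geometric mean inequality gives
$$Z_s(P,P')=\sum_x(PL^s)^{1-s}(P'L^{s-1})^s\le(1-s)\sum_xPL^s+s\sum_xP'L^{s-1}\le\rho,\tag{15}$$
and equality forces $P'=PL$. This proves (b) in Case A, where $F_{ij}$ is clearly compact.

In Case B, the pair in (b) is an edge by (3). Every edge has $Z_s\ge2^{-C^*}=2^{-\bar E}$, so it maximizes $Z_s$ and has the form $(v,vL)$. This also shows that $s_{vu}=s$ and $\rho=2^{-C^*}$ when such an edge exists. Compactness of $F_{ij}$ follows from the continuity of $C$.

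For (c), $L$ has mean one under both $v$ and $P_{ij}$, since $vL$ and $P_{ij}L$ are distributions. Two laws with equal means that are ordered as in (4) coincide. ∎

### 6.2 Proof of Proposition 2

Fix a vertex $v$ with support $\mathcal X_0$. Every vertex in its component has the form $vz$, where $z$ lies in the multiplicative group generated by the restrictions of the $L_{ij}$ to $\mathcal X_0$. This group has rank at most $\binom M2$. Since $vz$ is a distribution,
$$\sum_{x\in\mathcal X_0}v(x)z(x)=1 .$$
All terms are positive, so no subsum vanishes. By Lemma 3 we may take $N=\exp\big((6|\mathcal X|)^{3|\mathcal X|}(\binom M2+1)\big)$. ∎

### 6.3 Proof of Proposition 3

We show that each property holds for all sufficiently small $\eta$.

(a) Otherwise, compactness and lower semicontinuity give $T$ and three indices $k$, with $P_k\in B_k$ and $D(T\|P_k)\le E_k$. By Proposition 1, the $P_k$ are pairwise adjacent and have the same support as $T$. Regard $f_k=\log(T/P_k)$ as a function on this support, modulo constants.

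By Proposition 1(b), any two of the $f_k$ satisfy $(1-s)f_k+sf_l=0$ for some $s\in(0,1)$. Three nonzero vectors cannot be pairwise negative multiples of one another, so all $f_k$ are zero. Then all $P_k$ equal $T$, contradicting disjointness.

(b) If $F_{ij}$ is empty, the same limiting argument shows that $K_i\cap K_j$ is empty for small $\eta$. Otherwise, let $\hat P_i$ and $\hat P_j$ attain $d_i(T)$ and $d_j(T)$. Let $e(T)$ be an edge, with ends $v\in B_i$ and $u\in B_j$, that minimizes $V(v,\hat P_i)+V(u,\hat P_j)$.

Suppose that the claim fails for $k=i$ along a sequence $\eta\to0$. Pass to a subsequence on which $T,P,\hat P_i,\hat P_j$ converge. By Proposition 1(b), the limits of $P$ and $\hat P_i$ are both adjacent to the limit of $\hat P_j$, so they are equal. Since the limit of $(\hat P_i,\hat P_j)$ is an edge, the minimized sum tends to zero. Hence $V(v,P)\to0$, a contradiction. The case $k=j$ is symmetric. ∎

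### 6.4 Proof of Proposition 4

*Step 1: the set $\mathcal S$.* Partition each $B_i$ into finitely many cells of diameter at most $\beta/2$, and color each vertex by its cell. By Proposition 2, the components fall into finitely many classes under color-preserving isomorphism. Let $\mathcal S$ consist of one component from each class. For every component, fix such an isomorphism $v\mapsto\bar v$ onto its representative.

*Step 2: integer substitutes for $w$.* There is an integer $H$, depending only on $\mathcal S$, such that every $w:\mathcal S\to(0,\infty)$ admits $h:\mathcal S\to\{0,\dots,H\}$ with
$$\frac{w(u)}{w(v)}>\frac{w(u')}{w(v')}\ \Longrightarrow\ h(u)-h(v)>h(u')-h(v')\tag{16}$$
for all $u,v,u',v'\in\mathcal S$. Indeed, the required inequalities are strict, homogeneous and linear in $h$, and $\log w$ satisfies them. So they have a rational solution, and after scaling and shifting a nonnegative integer one. Only finitely many systems of inequalities arise as $w$ varies, which gives $H$.

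*Step 3: a finite cover.* Let $\Lambda=\max_{i,j,x}L_{ij}(x)\ge1$. Give each vertex $v\in B_i$ a radius $t_v>0$, constant on each component, such that
$$t_v(2\Lambda)^{5H+5}\le\min\Big\{\frac\beta2,\ \min_{j:\,v\notin F_{ij}}V(v,F_{ij})\Big\},\tag{17}$$
where empty minima and distances to the empty set are infinite. This is possible because components are finite and the $F_{ij}$ are closed.

By compactness there is a finite union $\mathcal C$ of components such that every $P\in B_i$ is within $t_v$ of some $v\in\mathcal C\cap B_i$. Put $\delta=\min_{v\in\mathcal C}t_v$. Note that $\delta$ does not depend on $w$.

*Step 4: the assignments.* Given $w$, take $h$ from Step 2 and define, for $v\in\mathcal C$,
$$\theta_v(P)=\tfrac15\log_{2\Lambda}\Big(1+\frac{V(P,v)}{t_v}\Big),\qquad g_v(P)=h(\bar v)+\theta_v(P).$$
For $P\in B_i$, let $v_0$ minimize $g_v(P)$ over $\mathcal C\cap B_i$, and put $P^*=\bar v_0$. The covering property gives $\theta_{v_0}(P)\le g_{v_0}(P)\le H+\frac15$. By (17), $V(P,v_0)\le\beta/2$, and so $V(P,P^*)\le\beta$.

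Let $e$ have ends $P_1\in B_i$ and $P_2\in B_j$, with $V(P_1,P)\le\delta$. For every $v\in\mathcal C$, the numbers $1+V(P_1,v)/t_v$ and $1+V(P,v)/t_v$ are within a factor 2 of each other. Hence
$$|\theta_v(P_1)-\theta_v(P)|\le\tfrac15 .\tag{18}$$
In particular $\theta_{v_0}(P_1)<H+1$. Since $P_1\in F_{ij}$, (17) forces $v_0\in F_{ij}$. Let $u_0=v_0L_{ij}$. Then $P^*\in F_{ij}$ and $P^*L_{ij}=\bar u_0$.

Taking $P=P_1$ shows that $\mathcal C$ has an edge between $B_i$ and $B_j$. Among these edges, with ends $v\in B_i$ and $u\in B_j$, choose one that minimizes $g_v(P_1)+g_u(P_2)$. Call its ends $v_1,u_1$, and put $\bar e=\{\bar v_1,\bar u_1\}$. This choice is made once for each $e$ and does not involve $P$.

*Step 5: proof of (7).* For any competing edge $\{v,u\}$ we have $P_2-u=(P_1-v)L_{ij}$ and $t_u=t_v$. So $V(P_2,u)$ is within a factor $\Lambda$ of $V(P_1,v)$, and therefore $|\theta_u(P_2)-\theta_v(P)|\le\frac15$. With (18), this shows that $g_v(P_1)+g_u(P_2)$ is within $\frac25$ of
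$$h(\bar u)-h(\bar v)+2g_v(P).$$
Compare the minimizing edge with $\{v_0,u_0\}$, and use $g_{v_1}(P)\ge g_{v_0}(P)$. We obtain
$$h(\bar u_1)-h(\bar v_1)\le h(\bar u_0)-h(\bar v_0)+\tfrac45 .$$
Since $h$ is integer valued, the term $\frac45$ can be dropped. Now (7) follows from (16). ∎

### 6.5 Proof of Proposition 5

(a) Let $Uw$ be the weight that equals $U_iw$ on $B_i$, and put $\tilde G(w)=\mathbb E\,G_n(Uw)$. This function is continuous and homogeneous of degree one, and $\tilde G(w)\le(1+\kappa)\sum_i\lambda_iw(B_i)$. Ties have probability zero, so $\tilde G$ is continuously differentiable for $w>0$. For $v\in\mathcal S\cap B_i$,
$$\frac{\partial\tilde G}{\partial w(v)}=\sum_{u\sim v}\mathbb E_v\big[U_i\,\mathbf 1\{u\text{ beats }v\}\big]\ge\sum_{u\sim v}\Pr\nolimits_v(u\text{ beats }v).$$
Maximize
$$\tilde G(w)-(1+\kappa)\sum_i\lambda_iw(B_i)+\kappa\sum_{v\in\mathcal S}\ln w(v)$$
over weights on $\mathcal S$ of total mass one. The maximizer is positive, so for some multiplier $\mu$ and all $v\in\mathcal S\cap B_i$,
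$$\frac{\partial\tilde G}{\partial w(v)}-(1+\kappa)\lambda_i+\frac{\kappa}{w(v)}=\mu .$$
Multiply by $w(v)$ and sum over $\mathcal S$. Euler's identity and the bound on $\tilde G$ give $\mu\le\kappa|\mathcal S|$. So the left side of (8) is at most $(1+\kappa)\lambda_i+\kappa|\mathcal S|$, and it suffices to take $\kappa$ small.

(b) As a function of $p\in[0,\infty)^M$, $W_n(\mathcal S)$ is nonnegative, concave and homogeneous of degree one. Let $\lambda$ be a supergradient at the given positive priors. By homogeneity, $W_n(\mathcal S)\le\sum_i\lambda_ip_i$ for all $p$, with equality at the given priors. This yields $\lambda\ge0$ and (5) on $\mathcal S$. ∎

### 6.6 Proof of Proposition 6

Let $L=L_{ij}$ and $f(t)=e^{-st}\mathbf 1\{t>0\}$, and let $\tilde P$ be the distribution proportional to $PL^s$. Then
$$\Pr\nolimits_P(S_n>\tau)=\Big(\sum_xPL^s\Big)^n e^{-s\tau}\,\mathbb E_{\tilde P}f(S_n-\tau).$$
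By (14), the sum in parentheses is at most $2^{-C^*}$, with equality for $P=v$. The integral $I_n(\tau)=\int f(t-\tau)\,\nu_n(dt)$ lies between two positive constants. For $|\tau|\le n^{1/4}$, Lemma 2 gives
$$\mathbb E_{\tilde v}f(S_n-\tau)=\frac{I_n(\tau)+o(1)}{\sigma_{vu}\sqrt{2\pi n}},$$
which proves the first estimate.

All members of the $B_i$ are bounded below by one positive constant, and $s$ and $L$ depend only on $(i,j)$. So there is $\beta>0$, common to all edges, such that $V(P,v)\le\beta$ implies $\tilde P\ge(1-\gamma)\tilde v$. A sample from $\tilde P$ can then be generated by drawing each letter from $\tilde v$ with probability $1-\gamma$, and from some other distribution otherwise.

Outside an event of exponentially small probability, the number $m$ of letters drawn from $\tilde v$ is at least $(1-2\gamma)n$. Condition on their positions and on the other letters, and let $y$ be the contribution of the other letters to $S_n$. Since $\tilde v$ has full support, translating $\nu_m$ by $y$ gives $\nu_n$. Apply Lemma 2 to the $m$ remaining summands, and bound its Gaussian factor by one. This gives, uniformly in $P$ and $\tau$,
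$$\mathbb E_{\tilde P}f(S_n-\tau)\le\frac{I_n(\tau)+o(1)}{\sigma_{vu}\sqrt{2\pi(1-2\gamma)n}},$$
and the second estimate follows. ∎

### 6.7 Proof of Proposition 7

Here $V(Q_i,Q_j)=q-\frac12>2\epsilon$. The construction of Lemma 4 gives
$$c_{ij}=c=\frac{q-2\epsilon}{1-q+2\epsilon},\qquad A_{ij}=\{x^i=0,\ x^j=1\},\qquad L_{ij}(\vec x)=c^{\,Y_j-Y_i}.$$
By symmetry all edges are critical, with $s=\frac12$, and they have a common value
$$r_n=r_{vu}(\tfrac12,\tfrac12)=\Pr\nolimits_{P_{ij}}(Y_j>Y_i)+\tfrac12\Pr\nolimits_{P_{ij}}(Y_j=Y_i).$$

*The minimax error.* Let $v\in F_{ij}$ and $u=vL_{ij}$. By Proposition 1(c), $v(A_{ij})=Q_i(A_{ij})+\epsilon$ and $u(A_{ij})=Q_j(A_{ij})-\epsilon$. So the excess $(v-Q_i)^+$ has mass $\epsilon$ and is carried by $A_{ij}$, while $cv=u\le Q_j$ on $A_{ij}$.

The excess is therefore at most $Q_j/c-Q_i$ on $A_{ij}$. This bound is constant on $A_{ij}$, and its sum there is $\epsilon(1+c)/c<2\epsilon$. For a third index $k$, the set $A_{ij}\cap A_{ik}$ is half of $A_{ij}$, so it cannot carry the excess. Hence $F_{ij}\cap F_{ik}=\emptyset$, and no two edges share a vertex.

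Concavity and symmetry give $r_{vu}(a,b)\le(a+b)r_n$, with equality for $a=b$. So $W_n\le r_n$, and equal weights on the ends of one edge for each pair attain this bound. By Theorem 1, $R_n=(1+o(1))r_n$.

*Tests based on the counts.* Obtain $P_i^\circ\in B_i$ from $Q_i$ by moving mass $\epsilon$ from the $i$th unit vector to its complement. We claim that, for testing $P_1^\circ,\dots,P_M^\circ$ from the counts, choosing the largest count is a Bayes rule.

Swapping coordinates $i$ and $j$ maps $P_i^\circ$ to $P_j^\circ$. Since $M\ge3$ and $\epsilon<(2q-1)2^{1-M}$, a letter with $x^i=1$, $x^j=0$ is at least as likely under $P_i^\circ$ as its swap. Condition on every observed letter up to this swap. This fixes $Y_i+Y_j$ and all other counts, and it makes $Y_i-Y_j$ a sum of independent signs with nonnegative means.

Each such sign is a mixture of a fair sign and the constant $+1$. So $Y_i-Y_j$ is a mixture of symmetric simple random walks shifted to the right, and each value $y\ge0$ is at least as likely as $-y$. Thus a count vector with $Y_i\ge Y_j$ is at least as likely under $P_i^\circ$ as under $P_j^\circ$, which proves the claim.

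Break ties by a uniformly random order. Under $P_i^\circ$, $L_{ij}(X)$ has the same law as under $P_{ij}$, for every $j\neq i$. So each $j$ outranks $i$ with probability $r_n$. By Markov's inequality, two indices $j\ne k$ both do so with probability at most
$$\Big(\sum_xP_i^\circ\,(L_{ij}L_{ik})^{1/4}\Big)^n .$$
By the Cauchy–Schwarz inequality the base is strictly less than $2^{-C^*}$, since $P_i^\circ$ has full support and $L_{ij}$, $L_{ik}$ are not proportional. These probabilities are therefore $o(r_n)$. Bonferroni's inequality shows that the Bayes error is at least $(M-1-o(1))r_n$, and this bounds $P(e)$ from below for every test based on the counts. ∎
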